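# Structurally Random Matrices with Global Randomization: Exact Universality, Conditional Normality and Bit Rate for Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*— Structurally random matrices (SRMs) are meant to sense any signal as well as a fully random matrix does, at the cost of one fast transform. We prove that with global randomization this holds exactly, for every signal distribution of bounded average power. When the number of noisy measurements is proportional to the signal length, the information they carry is given by a one-dimensional variational formula. No independence, stationarity or sparsity is assumed. The formula holds for the Hadamard, Fourier and cosine transforms and for a uniformly random rotation, and no randomly sampled orthonormal transform exceeds it. For a broad class of signals, which includes independent coefficients in an arbitrary basis, we also obtain the minimum reconstruction error and show that a measurement is asymptotically normal conditionally on all the others. These results determine the bit rate of finely quantized measurements. Local randomization and random convolution are not universal in this sense.

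## I. INTRODUCTION

A compressive sensing system represents a signal $\mathbf x\in\mathbb R^n$ by $m<n$ measurements

$$\mathbf y=\Phi\mathbf x+\sigma\mathbf g, \tag{1}$$

where $\Phi$ is the sensing matrix and $\mathbf g$ is standard normal noise. The mutual information $I(\mathbf x;\mathbf y\mid\Phi)$ governs both how well the signal can be reconstructed and how many bits are needed to transmit the measurements.

### A. Sensing Matrix Design

A fully random matrix (FRM) works in every sparsifying basis but is expensive to apply. Do, Gan, Nguyen and Tran [2] proposed the SRM

$$\Phi=\sqrt{n/m}\,SWR, \tag{2}$$

where $W$ is a fast orthonormal transform and $S$ selects $m$ rows at random. The randomizer $R$ either flips signs at random (*local randomization*, LR) or is a uniformly random permutation (*global randomization*, GR). Random convolution (RC) [3] is a related design. The universality proved in [2], [3] holds up to constant and logarithmic factors.

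Exact results have mostly required independent, identically distributed (IID) signal entries. For Gaussian FRMs the mutual information was determined in [4], [5]. Tulino, Caire, Verdú and Shamai [6] predicted it for randomly sampled rotations by the replica method, and conjectured the same answer for the Fourier transform. Predictions of this kind were proved for matrices with a Gaussian factor [7], and for rotation invariant matrices under a high-temperature condition by Li, Fan, Sen and Wu [8], who asked whether they extend to structured matrices. Reeves [9] proposed that, for rotation invariant matrices, even a dependent signal should matter only through its behavior in white noise. For structured matrices there is numerical evidence [10], and there are universality theorems for convex estimators [11], [12].

An IID signal does not test what an SRM is for, since a permutation leaves its distribution unchanged. The question is whether a permutation can stand in for a random rotation when the entries have arbitrary dependence.

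### B. Quantization and Coding of Measurements

Haimi-Cohen and Lai [1] proved asymptotic normality for a fixed number of SRM measurements. They found that LR produces correlated transform coefficients while GR does not, and proposed coding GR measurements as a memoryless Gaussian source. A Gaussian model is also used in [13]. A coder, however, handles all $m$ measurements. Its best rate depends on the distribution of each one given all the previous ones, and a limit theorem in fixed dimension does not determine this.

### C. Our Contribution

Theorem 1 gives $I(\mathbf x;\mathbf y\mid\Phi)$ for GR, up to $o(n)$, uniformly over all signal distributions of bounded average power. The answer is invariant under rotations of the signal, so the sparsifying basis has no effect on it. Theorem 2 gives the reconstruction error and the conditional normality of the measurements. Proposition 1 shows that LR and RC can do much worse.

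The proof first compares the transform with many short transforms. The permutation makes the input to each short transform nearly independent, given the rest of the data. We can then replace the short transforms, a few at a time, by white noise channels.

Several ingredients come from elsewhere. Deducing Gaussian behavior from near equality under doubling follows Geng and Nair [14]. Revealing a few entries to remove dependence is the pinning method [15]. Our interpolation is related to the adaptive interpolation of [16] and to the viscosity arguments of [17]. We also use the single-crossing property of the estimation error [18] and lattice minimization [19].

Sec. II gives notation and an upper bound. Sec. III relates information to bit rate. Secs. IV and V treat LR and GR, and Sec. VI discusses what remains open. All proofs are in the appendices.

## II. GENERAL PROPERTIES OF SRMS

### A. Notation

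Fix $0<\delta<1$ and $\lambda,P>0$. Put $m=\lfloor\delta n\rfloor$ and $\sigma^2=n/(m\lambda)$, so that each selected entry of $\mathbf z=WR\mathbf x$ is observed at signal-to-noise ratio (SNR) $\lambda$. Rows are selected uniformly without replacement, in random order. The signal, $S$, $R$ and the noise are independent, and

$$E\|\mathbf x\|^2\le Pn. \tag{3}$$

Logarithms are natural. The letter $\mathbf g$ always denotes fresh standard normal noise.

WHT, DFT and DCT denote the orthonormal Walsh–Hadamard, Fourier and type II cosine transforms. As in [1], the DFT has separate real rows for cosines and sines. Let $\mathcal W_d$ consist of the matrices $W'\otimes W''$, where $W'$ is any orthonormal matrix and $W''$ is a WHT, DFT or DCT whose order is divisible by $2^d$. This includes the three transforms themselves, and their multidimensional and block-diagonal versions.

Let $p_s$ be the distribution of $\sqrt s\,\mathbf x+\mathbf g$. For $x\in\mathbb R^n$ and $0<s\le\lambda\delta$ define

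$$D_x(s)=\frac1n D\big(\mathcal N(\sqrt s\,x,I_n)\,\big\|\,p_s\big),\qquad
\Gamma(s)=\frac\delta2\log\frac{\lambda\delta}{s}+\frac{1-\delta}2\log\frac{\lambda(1-\delta)}{\lambda-s},$$

$$\mathcal J(\mathbf x)=E\Big[\inf_{0<s\le\lambda\delta}\{D_{\mathbf x}(s)+\Gamma(s)\}\Big]. \tag{4}$$

Thus $nED_{\mathbf x}(s)=I(\mathbf x;\sqrt s\,\mathbf x+\mathbf g)$. By data processing, $D_x$ is nondecreasing. The function $\Gamma$ decreases from $\infty$ to $0$. The infimum in (4) lies inside the expectation because the signal may be a mixture of very different types. For every orthonormal $\Psi$ we have $\mathcal J(\Psi\mathbf x)=\mathcal J(\mathbf x)$.

Differentiation in $s$ shows that, for $v\ge0$,

$$\tfrac12\log(1+sv)+\Gamma(s)\ge\tfrac\delta2\log(1+\lambda v),\quad\text{with equality at } s=\frac{\lambda\delta}{1+(1-\delta)\lambda v}. \tag{5}$$

### B. A Bound for Every Transform

*Lemma 1*: For any orthonormal $W$ and $R$, even if chosen with knowledge of the signal distribution,

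$$I(\mathbf x;\mathbf y\mid\Phi)\le n\mathcal J(\mathbf x)+C\sqrt n,$$

where $C$ depends only on $\delta,\lambda,P$. The same bound holds for an FRM with IID $\mathcal N(0,1/m)$ entries. □

## III. MEASUREMENT QUANTIZATION AND CHANNEL CODING

Let $Q$ be the uniform scalar quantizer with step $\Delta$, applied to each measurement. An ideal entropy coder spends $H(Q(\mathbf y)\mid\Phi)$ nats.

*Lemma 2*: For any sensing matrix,

$$0\le\frac{H(Q(\mathbf y)\mid\Phi)}m-\frac{I(\mathbf x;\mathbf y\mid\Phi)}m-\frac12\log\frac{2\pi e\sigma^2}{\Delta^2}\le\frac{\Delta^2}{2\pi^2\sigma^2}.$$

At mean square distortion $D\le\sigma^2$ per measurement, the rate-distortion function of $\mathbf y$ given $\Phi$ equals $I(\mathbf x;\mathbf y\mid\Phi)/m+\frac12\log(\sigma^2/D)$ per measurement. □

For $\Delta\le\sigma$ the two bounds differ by less than $0.074$ bit. The remaining task is therefore to find the mutual information.

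## IV. LOCAL RANDOMIZATION

The correlations found in [1] for LR and RC can prevent reconstruction.

*Proposition 1 (failure of LR and RC)*¹: Let $\rho=2^{-r}$ with $r\ge1$, and let $n\to\infty$ through powers of two. For LR with the WHT or DFT, and for RC, there is a subspace of dimension $\rho n$ such that a standard normal signal in it satisfies, for every $\lambda$,

$$\liminf \frac1nE\|\mathbf x-E[\mathbf x\mid\mathbf y,\Phi]\|^2\ge\rho(1-\delta)^{1/\rho},$$

$$\limsup\frac1nI(\mathbf x;\mathbf y\mid\Phi)\le\frac\rho2\big(1-(1-\delta)^{1/\rho}\big)\log(1+\lambda).\quad\square$$

¹ This coupon-collecting obstruction is known for subspace embeddings; see [20].

## V. GLOBAL RANDOMIZATION

### A. Information Carried by the Measurements

*Theorem 1 (exact universality of GR)*: For every $\varepsilon>0$ there is $d=d(\varepsilon,\delta,\lambda,P)$ with the following property. If $W\in\mathcal W_d$ has order $n$ and $R$ is a uniformly random permutation, then every signal satisfying (3) obeys

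$$\Big|\frac1nI(\mathbf x;\mathbf y\mid\Phi)-\mathcal J(\mathbf x)\Big|\le\varepsilon.\quad\square$$

Apply the theorem to $O\mathbf x$, conditionally on a uniformly random orthonormal $O$. Since $WRO$ is again uniform, a randomly sampled rotation has the same information. By Lemma 1, GR carries at least as much information as a Gaussian FRM, up to $o(n)$, for every signal. Adding sign flips to GR does not change the limit. The blocks of a block-diagonal $W$ may grow arbitrarily slowly.

### B. Measurements' Distribution with GR-SRM

Call a sequence of signals *stable* with *information function* $i$ if $E|D_{\mathbf x}(s)-i(s)|\to0$ for every $s>0$. For example, let $\mathbf x=\Psi\boldsymbol\zeta$, where $\boldsymbol\zeta$ has IID entries of finite variance and $\Psi$ is *any* orthonormal matrix. By the law of large numbers this sequence is stable, with $i(s)=I(\zeta_1;\sqrt s\,\zeta_1+g)$.

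*Theorem 2 (conditional distribution of GR measurements)*²: Use GR with the WHT, DFT or DCT, and let $n\to\infty$ through powers of two. Suppose the signals are stable and $E\|\mathbf x\|^4=O(n^2)$.

(a) We have

$$\frac1nI(\mathbf x;\mathbf y\mid\Phi)\to\mathcal I(\delta,\lambda)=\min_{0<s\le\lambda\delta}\{i(s)+\Gamma(s)\}.$$

For fixed $\lambda$, the minimizer $s_*$ is unique for all but countably many $\delta$.

Assume below that it is unique, and put $v=(\lambda\delta-s_*)/((1-\delta)\lambda s_*)$.

(b) Let $\mathbf x^\circ$ be $\mathbf x$ with the mean of its entries subtracted. Then

$$\frac1nE\|\mathbf x^\circ-E[\mathbf x^\circ\mid\mathbf y,\Phi]\|^2\to\frac v{1+s_*v}.$$

(c) Take one more measurement $y'$, from a uniformly chosen unused row $J$ other than the constant row, and let $\mathcal F=(\mathbf y,\Phi,J)$. Then

$$E\,D\Big(P_{y'\mid\mathcal F}\,\Big\|\,\mathcal N\big(E[y'\mid\mathcal F],\,\sigma^2(1+\lambda v)\big)\Big)\to0.\quad\square$$

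² For IID signals, (a) is the prediction of [6], written as a minimum. The mean is removed in (b) because a permutation does not randomize it; in [1] it is sent as side information.

The signals of Proposition 1 are stable with $i(s)=\frac\rho2\log(1+s)$. Their minimizer is the unique solution of $\rho s/(1+s)=(\lambda\delta-s)/(\lambda-s)$. If $\delta>\rho$, it exceeds $\lambda(\delta-\rho)/(1-\rho)$. The error under GR is then at most $\rho(1-\rho)/(\lambda(\delta-\rho))$, and the information is $\frac\rho2\log\lambda-O(1)$. So the error under GR vanishes with the noise, while the error under LR or RC does not.

### C. Quantization and Coding of GR-SRM Measurements

By Theorem 1 and Lemma 2, the rate per quantized measurement is

$$\frac{\mathcal J(\mathbf x)}\delta+\frac12\log\frac{2\pi e\sigma^2}{\Delta^2}+\vartheta+o(1),\qquad 0\le\vartheta\le\frac{\Delta^2}{2\pi^2\sigma^2}.$$

By Theorem 2(c), once a measurement has been optimally predicted, a normal model with the single parameter $v$ codes it with vanishing loss.

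The results also apply in the model of [1], where the signal $x$ is fixed and the coder treats $R$ as random. Suppose the histogram of $x$ converges in quadratic Wasserstein distance to a distribution $\mu$ with variance $V$. Matching order statistics couples $Rx$ to an IID vector at squared distance $o(n)$. By Lemma 3(c) below and Theorem 1, the information per signal entry tends to $\min_s\{i(s)+\Gamma(s)\}$, with $i$ the information function of $\mu$.

Unless $\mu$ is normal, $i(s)<\frac12\log(1+Vs)$ for $s>0$. By (5), the limit is then strictly below the memoryless Gaussian value $\frac\delta2\log(1+\lambda V)$. Nonlinear prediction therefore saves bits, although the transform coefficients are uncorrelated.

## VI. DISCUSSION

A permutation followed by one fast transform is as informative as a random rotation, whatever the signal model. Sign flips alone do not have this property.

Three limitations remain. The predictor and the reconstruction are conditional expectations, and we do not claim that they can be computed efficiently. The proof gives no useful rate of convergence. Finally, the argument needs Gaussian measurement noise, so the exact entropy for coarse quantizers, such as one-bit quantizers, remains open.

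## APPENDIX A: PRELIMINARIES

We use the following published results.

*Gradient of mutual information* [21]: If $\mathbf u$ has finite second moments, the gradient of $I(\mathbf u;H\mathbf u+\mathbf g)$ in $H$ is $H\Sigma$, where $\Sigma$ is the expected posterior covariance. □

*Marton's inequality* [22]: A distribution $\nu$ on a finite product with $L$ factors can be coupled to a product distribution $\nu'$ with expected Hamming distance at most $\sqrt{L\,D(\nu\|\nu')/2}$. □

*Poincaré inequality for permutations* [23]: For a uniform permutation $\pi$ of $n$ elements and an independent uniform transposition $\tau$, $\operatorname{var}f(\pi)\le\frac n4E(f(\pi\tau)-f(\pi))^2$. □

*Logarithmic Sobolev inequality* [24]: A probability density $p$ on a cube of side $\Delta$ has divergence at most $\frac{\Delta^2}{2\pi^2}\int\|\nabla p\|^2/p$ from the uniform density. □

Split a random vector $\mathbf z$ into groups $z_j$ of dimensions $p_j$. Side information is allowed, and all informations are conditional on it. For a *profile* $a=(a_j)\ge0$, let $I(a)$ be the information about $\mathbf z$ in the observations $\sqrt{a_j}z_j+g_j$. Let $C_{jk}$ be the posterior covariance of $z_j$ and $z_k$, and put $e_j=E\operatorname{tr}C_{jj}/p_j$. Then [18], [21]

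$$\partial_jI=\tfrac12p_je_j,\qquad p_j\,\partial_ke_j=-E\|C_{jk}\|_F^2. \tag{6}$$

Thus $I$ is submodular, that is, $I(a\vee b)+I(a\wedge b)\le I(a)+I(b)$. By the Schur product theorem it is also concave. Both properties pass to signals with only second moments by approximation.

For bounded $\mathbf z$, let $z^1,z^2,\dots$ be independent posterior samples and $\hat z$ the posterior mean. As $a_k$ increases, the posterior obeys the filtering equation $d\pi(z)=\pi(z)\langle z_k-\hat z_k,dB\rangle$. Itô's formula gives

$$\partial_kE\,\phi(z^1,\dots,z^r)=\sum_{\alpha<\beta\le r}E\big[\phi\cdot\langle z_k^\alpha-\hat z_k,\,z_k^\beta-\hat z_k\rangle\big].$$

Apply this twice to $\|z_j^1-z_j^2\|^2$. Each sample is distributed as $\mathbf z$, so Hölder's inequality gives, with an absolute constant $C$,

$$|\partial_k\partial_le_j|\le C\max_hE\|z_h\|^6. \tag{7}$$

*Lemma 3*:

(a) The quantity $v_j=e_j/(1-a_je_j)$ is nonincreasing in $a_j$ and at most $E\|z_j\|^2/p_j$.

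(b) Suppose that at each constant profile $\tau\mathbf 1$ all the $e_j$ are equal. Then $I(a)\ge\sum_jp_jI(a_j\mathbf 1)/\dim\mathbf z$.

(c) If $\|A\|^2\le\lambda$, then

$$|I(\mathbf u;A\mathbf u+\mathbf g)-I(\mathbf u';A\mathbf u'+\mathbf g)|\le\lambda\big(\max\{E\|\mathbf u\|^2,E\|\mathbf u'\|^2\}\,E\|\mathbf u-\mathbf u'\|^2\big)^{1/2}.$$

(d) Given $\varepsilon>0$, there are a finite set $\mathcal A\subset\mathbb R$ and an entrywise map $\mathbf x\mapsto\tilde{\mathbf x}\in\mathcal A^n$, depending only on $\varepsilon,\lambda,P$, such that under (3) replacing $\mathbf x$ by $\tilde{\mathbf x}$ changes $I(\mathbf x;A\mathbf x+\mathbf g)$ by at most $\varepsilon n$ whenever $\|A\|^2\le\lambda$.

In (c) and (d), $A$ may depend on the side information. □

*Proof*: (a) Increasing $a_j$ by $h$ amounts to an extra observation at SNR $h$. Using it linearly reduces $e_j$ to at most $e_j/(1+he_j)$. Hence $1/e_j-a_j$ is nondecreasing.

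(b) Integrate (6) along the path $a\wedge\tau\mathbf 1$, using $e_j(a\wedge\tau\mathbf 1)\ge e_j(\tau\mathbf 1)$.

(c) Apply the gradient formula to the input $(\mathbf u,\mathbf u')$ and the matrix $[(1-t)A,\ tA]$. The derivative in $t$ is the expected inner product of the estimation errors for $A((1-t)\mathbf u+t\mathbf u')$ and $A(\mathbf u'-\mathbf u)$. Now use Cauchy–Schwarz.

(d) Write $\mathbf x=2K\mathbf t+\mathbf x'$, with $\mathbf t\in\mathbb Z^n$ and $\mathbf x'\in[-K,K]^n$. Then $|t_k|\le x_k^2/K^2$, so $H(\mathbf t)\le\varepsilon n/2$ for large $K$. Conditioning on $\mathbf t$ lowers the informations of $\mathbf x$ and of $\mathbf x'$ by between $0$ and $H(\mathbf t)$, and makes them equal. Round $\mathbf x'$ to a fine grid and use (c). □

Finally, we may replace the selection of exactly $m$ rows by *Bernoulli sampling*, which keeps each row independently with probability $\delta$. An additional random row contributes between $0$ and $\frac12\log(1+\lambda P)$, so the information changes by $O(\sqrt n)$.

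## APPENDIX B: SHORT TRANSFORMS WITH INDEPENDENT INPUTS

Fix a finite alphabet $\mathcal A\subset[-K,K]$ and let $N=2^d$. A *band* of the WHT of order $N$ is the span of one row; put $p=1$. A band of the DFT is the span of the cosine and sine at a frequency $0<j<N/2$; put $p=2$. Let $A_N$ be $\sqrt\lambda$ times the projection onto the span of a random set of bands, each kept independently with probability $\delta$.

Let $\mathcal M$ be a probability measure on the distributions on $\mathcal A$. Draw $\nu_1,\dots,\nu_N$ independently from $\mathcal M$, and then draw independent $\xi_k\sim\nu_k$. With the $\nu_k$ as side information, define

$$I_{\mathcal M}(A)=I(\boldsymbol\xi;A\boldsymbol\xi+\mathbf g),\qquad i_{\mathcal M}(s)=I(\xi_1;\sqrt s\,\xi_1+g),$$

$$\varphi(\mathcal M)=\min_s\{i_{\mathcal M}(s)+\Gamma(s)\},\qquad \operatorname{def}(A)=\sup_{\mathcal M}\big(\varphi(\mathcal M)-I_{\mathcal M}(A)/N\big)_+ .$$

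*Lemma 4*: For both transforms, $E\operatorname{def}(A_N)\to0$ as $d\to\infty$. □

*Proof*: By coupling and Lemma 3(c), the functions $\varphi$ and $I_{\mathcal M}(A)/N$ are equicontinuous on the compact space of measures $\mathcal M$, with the Wasserstein metric. One band changes $I_{\mathcal M}(A_N)$ by $O(1)$, so its variance is $O(N)$ by the Efron–Stein inequality. It therefore suffices to prove, for fixed $\mathcal M$,

$$\liminf E\,I_{\mathcal M}(A_N)/N\ge\varphi(\mathcal M). \tag{8}$$

Subtract from each $\xi_k$ its mean given $\nu_k$. Let $z_j$ be the coordinates of $\boldsymbol\xi$ in band $j$. Their sixth moments are bounded uniformly in $N$. All profiles below lie in $[0,\lambda]$, and the constants $c,C>0$ depend only on $K,\lambda,\delta$.

*Step 1: Doubling.* For every profile, the expected posterior covariance of $\boldsymbol\xi$ is symmetric and commutes with the translations of $\mathbb Z_2^d$ or $\mathbb Z_N$, respectively. Hence $EC_{jk}=0$ for $j\ne k$, and $EC_{jj}=e_jI_p$. Put $\rho_{jk}=E\|C_{jk}-EC_{jk}\|_F^2/p$. From (6) and Lemma 3(a),

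$$\partial_kv_j=-\rho_{jk}(1+a_jv_j)^2,\qquad 0\le v_j\le C. \tag{9}$$

The transform of order $2N$ is built from two independent copies $\mathbf z',\mathbf z''$ of the transform of order $N$. Each band $j$ has two children,

$$z_{j\pm}=(z_j'\pm O_jz_j'')/\sqrt2,$$

with $O_j$ orthonormal. For the WHT, $O_j=1$. For the DFT this is the even–odd decomposition, the children being the bands $j$ and $N-j$. The DFT has one further band, which we leave unobserved.

Write $I^{(2)}(a_+,a_-)$ for the information in this doubled system. At a symmetric profile $a_+=a_-=a$, the two copies are observed independently. There $I^{(2)}=2I(a)$, both children have error $e_j(a)$, and

$$C_{j\alpha,k\beta}=\tfrac12\big(C'_{jk}+\alpha\beta\,O_jC''_{jk}O_k^T\big),\qquad\alpha,\beta=\pm1.$$

Consequently, at a symmetric profile,

$$\partial_{k\beta}e_{j\alpha}=-\rho_{jk}/2\quad\text{whenever }(k,\beta)\ne(j,\alpha). \tag{10}$$

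For a general profile put $\underline a=a_+\wedge a_-$, $\bar a=a_+\vee a_-$, $b=\bar a-\underline a$ and $a_t=\underline a+tb$. In each pair, call a child with the larger SNR *upper*. Let $e_k^\uparrow(a,a')$ be the error of the upper child of $k$ when the upper children have profile $a$ and the lower children have profile $a'$. Raising the upper children from $\underline a$ to $\bar a$ gives

$$G:=I^{(2)}(a_+,a_-)-I(\underline a)-I(\bar a)=\frac p2\int_0^1\sum_kb_k\big[e_k^\uparrow(a_t,\underline a)-e_k(a_t)\big]dt. \tag{11}$$

Every bracket is nonnegative, because $e_k(a_t)=e_k^\uparrow(a_t,a_t)$.

Suppose $b_j=\lambda$, and let $0<h\le t\le1$. By (7), (9) and (10), the $j$th bracket is at least

$$e_j^\uparrow(a_t,a_{t-h})-e_j(a_t)\ge\frac h2\sum_kb_k\rho_{jk}(a_t)-Ch^2\|b\|_1^2\ge-ch\frac d{dt}v_j(a_t)-Ch^2\|b\|_1^2.$$

Integrate over $[h,1]$, and use $v_j(\underline a)-v_j(a_h)\le Ch\|b\|_1$ and $\|b\|_1\ge\lambda$. This gives $v_j(\underline a)-v_j(\bar a)\le C(G/h+h\|b\|_1^2)$. Since $G\le C\|b\|_1$, we may take $h=c\sqrt G/\|b\|_1$, or let $h\to0$ if $G=0$. We obtain

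$$v_j(\underline a)-v_j(\bar a)\le C\|b\|_1\sqrt G. \tag{12}$$

*Step 2: A minimization problem.* Give each band a status $\theta_j\in\{0,1,2\}$. These require, respectively, $a_j=0$, $0<a_j\le\lambda\delta$ and $a_j=\lambda$. Define

$$F(a)=I(a)+p\sum_{j:\,0<a_j\le\lambda\delta}\Gamma(a_j),\qquad f(\theta)=\min\{F(a):a\text{ has status }\theta\}.$$

Status is a monotone function of $a_j$, and $F$ is submodular. It follows that $f$ is submodular. It also follows that if $a,a'$ are minimizers for $\theta\le\theta'$, then so are $a\wedge a'$ and $a\vee a'$, respectively. In particular there is a greatest minimizer $a^*(\theta)$, and it is nondecreasing in $\theta$.

Define $F^{(2)}$ and $f^{(2)}$ in the same way for the doubled system. By (11),

$$F^{(2)}(a_+,a_-)=F(\underline a)+F(\bar a)+G.$$

So $(a^*(\theta),a^*(\theta))$ is a minimizer for $(\theta,\theta)$, and $f^{(2)}(\theta,\theta)=2f(\theta)$.

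Fix $j$ and the statuses of the other bands. Let $\theta^0,\theta^1,\theta^2$ be the three completions. Then

$$f(\theta^0)\le f(\theta^1)\le f(\theta^2)\le f(\theta^0)+C.$$

Define the *gain*, the *loss* and the *reaction* by

$$\gamma_j=\min\{f^{(2)}(\theta^2,\theta^0),f^{(2)}(\theta^0,\theta^2)\}-f(\theta^0)-f(\theta^2),$$

$$\ell_j=f(\theta^1)-\delta f(\theta^2)-(1-\delta)f(\theta^0),\qquad \Lambda_j=\|a^*(\theta^2)\|_1-\|a^*(\theta^0)\|_1.$$

Here $0\le\gamma_j\le C$, $\ell_j\le C$ and $\Lambda_j\ge\lambda$. We claim that

$$\ell_j\le C\Lambda_j^{2/3}\gamma_j^{1/3}. \tag{13}$$

Take a minimizer $(a_+,a_-)$ that attains the minimum in $\gamma_j$. Take its meet with $(a^*(\theta^2),a^*(\theta^2))$ and then the join with $(a^*(\theta^0),a^*(\theta^0))$. The result is again a minimizer, so we may assume $\|b\|_1\le\Lambda_j$. Moreover,

$$\gamma_j=[F(\underline a)-f(\theta^0)]+[F(\bar a)-f(\theta^2)]+G,$$

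and all three terms are nonnegative.

By (9) and (12), on the whole box $[\underline a,\bar a]$ the function $v_j$ is within $C\Lambda_j\sqrt{\gamma_j}$ of $w=v_j(\bar a)$. Hence $\partial_jI$ is within $C\Lambda_j\sqrt{\gamma_j}$ of $pw/(2(1+a_jw))$ there.

Choose $s$ giving equality in (5) for $v=w$. Replace the $j$th entry of both $\bar a$ and $\underline a$ by $s$; both profiles then have status $\theta^1$. Average their values with weights $\delta$ and $1-\delta$. By the choice of $s$, the logarithmic terms cancel the penalty, leaving

$$f(\theta^1)\le\delta F(\bar a)+(1-\delta)F(\underline a)+C\Lambda_j\sqrt{\gamma_j}.$$

Thus $\ell_j\le\gamma_j+C\Lambda_j\sqrt{\gamma_j}\le C'\Lambda_j\sqrt{\gamma_j}$. Together with $\ell_j\le C$, this proves (13).

*Step 3: Averaging.* Fix a small $\epsilon>0$. For $0\le t\le1-3\epsilon$ and $0\le r\le3\epsilon$, draw the statuses independently with probabilities

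$$\pi_0=(1-\delta)t+3\epsilon-r,\qquad\pi_1=1-3\epsilon-t,\qquad\pi_2=\delta t+r.$$

Let $V_d(t,r)=Ef(\theta)/N$. Let $\bar\gamma_d,\bar\ell_d,\bar\Lambda_d$ be the expectations of the corresponding quantities, summed over $j$ and divided by $N$. Differentiating the product measure gives

$$\partial_tV_d=-\bar\ell_d,\qquad0\le\partial_rV_d\le C,\qquad\int_0^{3\epsilon}\bar\Lambda_d\,dr\le\lambda. \tag{14}$$

The last bound holds because $\bar\Lambda_d=\partial_rE\|a^*(\theta)\|_1/N$.

Let $\epsilon\le r\le2\epsilon$ and $0\le\eta\le\epsilon^2$. For a submodular function $\psi$ of two independent statuses,

$$E\psi=\sum_k\pi_k\psi(k,k)+\sum_{k<l}\pi_k\pi_l\big[\psi(k,l)+\psi(l,k)-\psi(k,k)-\psi(l,l)\big],$$

and each bracket is nonnegative. Note that $\eta\le\pi_0\pi_2$. Therefore $Ef^{(2)}$ does not increase if we couple each pair of children as follows: the marginals are unchanged, the statuses are $(0,2)$ or $(2,0)$ with probability $\eta$ each, and otherwise they are equal. Under this coupling, $\theta_+\wedge\theta_-$ has parameter $r-\eta$ and $\theta_+\vee\theta_-$ has parameter $r+\eta$.

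Start from the symmetric status $\theta_+\wedge\theta_-$. Raise the upper child of each unequal pair at an independent uniform time in $[r-\eta,r+\eta]$. At time $\tau$ the upper statuses are IID with parameter $\tau$. By submodularity, each increment is at least what it would be if all the lower children had the current upper statuses. By the definition of the gain, this is at least the increment of $f$ plus $\gamma_j$.

Sum the increments and take expectations. Restoring the extra DFT band cannot decrease the minimum, so

$$2V_{d+1}(t,r)\ge V_d(t,r-\eta)+V_d(t,r+\eta)+\int_{r-\eta}^{r+\eta}\bar\gamma_d(t,\tau)\,d\tau. \tag{15}$$

Taking $\eta=0$ shows that the bounded sequence $V_d(t,r)$ is nondecreasing in $d$.

Integrate (15) over $0\le t\le1-3\epsilon$ and $\epsilon\le r\le2\epsilon$. The second difference in $r$ telescopes, and by (14) its integral is $O(\eta^2)$. Hence

$$\eta\iint\bar\gamma_d\le2\iint(V_{d+1}-V_d)+C\eta^2.$$

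Letting $d\to\infty$ and then $\eta\to0$ gives $\iint\bar\gamma_d\to0$. Now (13), (14) and Hölder's inequality give

$$\liminf_{d\to\infty}\int_\epsilon^{2\epsilon}\big[V_d(1-3\epsilon,r)-V_d(0,r)\big]dr\ge0.$$

Changing one status changes $f$ by at most $C$. Thus $V_d(1-3\epsilon,r)\le EI_{\mathcal M}(A_N)/N+C\epsilon$ and $V_d(0,r)\ge f(\mathbf 1)/N-C\epsilon$.

Finally, apply Lemma 3(b), treating the two omitted DFT rows as groups with zero SNR. It gives $f(\mathbf 1)\ge(N-2)\varphi(\mathcal M)$. Letting $\epsilon\to0$ proves (8). □

## APPENDIX C: PROOFS

*Proof of Lemma 1*: Use Bernoulli sampling. Vary the SNR $a$ of a single coordinate of $\mathbf z$, treating the other observations as side information. Let $v$ be the value of $v_j$ at $a=s$. By (6) and Lemma 3(a), for all $a\ge0$,

$$I(a)-I(s)\le\tfrac12\log\frac{1+av}{1+sv}.$$

By (5), $\delta I(\lambda)+(1-\delta)I(0)\le I(s)+\Gamma(s)$. Replacing the coordinates one at a time gives

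$$I(\mathbf x;\mathbf y\mid\Phi)\le I(\mathbf x;\sqrt s\,\mathbf x+\mathbf g)+n\Gamma(s). \tag{16}$$

Define $s_k$ by $\Gamma(s_k)=k/n$, and let $U=U(\mathbf x)$ minimize $D_{\mathbf x}(s_k)+k/n$. Since $D_{\mathbf x}$ is nondecreasing, this minimum exceeds the infimum in (4) by at most $1/n$. In particular $EU=O(n)$, so $H(U)=O(\log n)$.

Conditioning on $U$ costs at most $H(U)$. Given $U=k$, apply (16) with $s=s_k$. The information on its right is at most $nE[D_{\mathbf x}(s_k)\mid U=k]$, because the true output distribution minimizes the average divergence. This proves the first claim.

For the FRM, $\Phi^T\Phi/\sigma^2$ has uniformly random eigenvectors, independent of its $m$ nonzero eigenvalues. In random order, these eigenvalues each have mean $\lambda$. By concavity of $I(a)$, replacing them by $\lambda$ does not decrease the information. The result is a randomly sampled rotation, to which the first claim applies. □

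*Proof of Lemma 2*: Condition on $\Phi$. The quantity $H(Q(\mathbf y))+m\log\Delta-h(\mathbf y)$ is the average, over quantization cells, of the divergence of the conditional density from the uniform one. By the logarithmic Sobolev inequality it is at most $\Delta^2/(2\pi^2)$ times the Fisher information of $\mathbf y$, which is at most $m/\sigma^2$. Also $h(\mathbf y)=I(\mathbf x;\mathbf y)+\frac m2\log(2\pi e\sigma^2)$.

For the last claim, split the noise into independent parts of variances $\sigma^2-D$ and $D$. Omitting the second part gives a reproduction that attains the Shannon lower bound. □

*Proof of Proposition 1*: For LR, take the signals supported on the indices divisible by $2^r$, with indices starting at zero. For RC, take the signals of period $\rho n$. In each case, given the randomizer and apart from $O(1)$ entries, the transformed signal consists of $\rho n-O(1)$ independent $\mathcal N(0,\rho)$ variables. Each is repeated $2^r$ times up to sign.

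A variable is missed with probability $(1-\delta)^{1/\rho}+o(1)$, and then contributes $1$ to the squared error. Otherwise it contributes at most $\frac12\log(1+\lambda)$ to the information. □

*Proof of Theorem 1*: The upper bound is Lemma 1. For the lower bound, use Bernoulli sampling and replace $\mathbf x$ by the vector $\tilde{\mathbf x}\in\mathcal A^n$ of Lemma 3(d). Let $q=|\mathcal A|\ge2$. The constant $C$ now depends only on $\mathcal A,\lambda,\delta$. Fix a power of two $N$ so large that $E\operatorname{def}(A_N)\le\varepsilon$ for both transforms in Lemma 4.

*Step 1: Reduction to short blocks.* Information is a submodular function of the set of observed rows. Hence it does not increase on average if a group of rows is kept or discarded together, with probability $\delta$. To see this, add the rows of the group in a fixed order, and note that each increment is smallest when all the earlier rows are present. Only the span of the observed rows matters. We choose the groups as follows.

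- For the WHT, use the factorization $W_{n/N}\otimes W_N$, and group the rows by their second factor.
- For the DFT, group the frequencies congruent to $\pm j$ modulo $N$, for $0<j<N/2$, and discard the rest. Write a signal index as $\beta+(n/N)h$. The group spans the functions $c_\beta\cos(2\pi jh/N)+c'_\beta\sin(2\pi jh/N)$, with arbitrary coefficients $c_\beta,c'_\beta$.
- For the DCT, use Makhoul's reordering [25]: define $l\in\mathbb Z_n$ by $4l+1\equiv\pm(2k+1)\pmod{4n}$. Rows $f$ and $n-f$ become the cosine and sine of $2\pi fl/n+\pi f/(2n)$. They span a DFT band, so the previous grouping applies.
- For $W'\otimes W''$, also group together all the rows of $W'$.

Fixed column permutations are absorbed into $R$. In each case, the permuted signal is cut into blocks of length $N$, and every block is observed through the same random matrix $A_N$. Condition on $A_N=A$, and call the information in this block system $I^A$.

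*Step 2: Interpolation.* Fix $0<\epsilon<1$. Let $\mathcal G$ be the finite set of SNRs with $\Gamma(s)\in\{0,\epsilon,\dots,\lceil\log q/\epsilon\rceil\epsilon\}$. Since $i_{\mathcal M}$ is nondecreasing and at most $\log q$, restricting the minimum in $\varphi(\mathcal M)$ to $\mathcal G$ costs at most $\epsilon$.

Put $\kappa=\lceil\log q/\epsilon\rceil+2$, and let $T>2\kappa$ be a power of two. For large $d$, we can cut the permuted signal into $T$ segments of length $L=n/T$, each a union of blocks. Reserve the last $2\kappa$ segments and put $T'=T-2\kappa$.

A *scheme* $c=(c_1,\dots,c_{T'};k)$ reveals $k\le2\kappa$ reserved segments exactly. It observes segment $t\le T'$ in one of three ways, specified by $c_t$: blockwise through $A$, in white noise at an SNR in $\mathcal G$, or not at all. The number of schemes does not depend on $n$.

Let $\imath_c$ be the information density of the scheme given $R$, that is, the logarithm of the ratio of the posterior to the prior probability of $\tilde{\mathbf x}$. Put

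$$I(c)=E\imath_c,\qquad\Omega=\max_cE|\imath_c-E\imath_c|.$$

For $0\le t\le T'$ define

$$Z_t=\min_{s_1,\dots,s_t\in\mathcal G,\ k}\Big\{I(s_1,\dots,s_t,A,\dots,A;k)+L\sum_{l\le t}\Gamma(s_l)+\epsilon L(k-\kappa)^2\Big\}.$$

We will show that, for any signal distribution on $\mathcal A^n$,

$$Z_{t-1}\ge Z_t-L\big(\operatorname{def}(A)+C\epsilon^{1/4}\big)-N^2\log q-2|\mathcal G|\Omega. \tag{17}$$

Take a minimizer for $Z_{t-1}$. Keeping its other components fixed, let $Lh_l$ be the increase in information when the number of revealed segments goes from $l$ to $l+1$. By exchangeability, the $h_l$ are nonincreasing, and they lie in $[0,\log q]$. Comparison with $k=\kappa$ gives $|k-\kappa|\le\log q/\epsilon$.

We may therefore compare $k$ with $k-2$ and with $k+1$, which gives

$$h_{k-2}+h_{k-1}\le\epsilon(4-4(k-\kappa)),\qquad h_k\ge-\epsilon(2(k-\kappa)+1).$$

Hence $h_{k-2}-h_k\le h_{k-2}+h_{k-1}-2h_k\le6\epsilon$.

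Let $\mathcal F$ consist of the data of this scheme with segment $t$ unobserved, together with all of $R$ except the order within segment $t$. Let $B$ be the set of signal indices in that segment. The segment is exchangeable with an unrevealed reserved segment, and conditioning reduces entropy. So $H(\tilde{\mathbf x}_B\mid\mathcal F)\ge Lh_k$.

Next, $Lh_{k-2}$ is the entropy of a fresh segment given data that include $k-2$ revealed segments and a noisy observation of segment $t$. Revealing segment $t$ exactly can only reduce this entropy. After doing so, each term in its chain rule expansion conditions on fewer than $kL$ exactly revealed entries. Exchangeability then gives $Lh_{k-2}\ge\sum_{l\in B}H(\tilde x_l\mid\mathcal F)$. Consequently,

$$\sum_{l\in B}H(\tilde x_l\mid\mathcal F)-H(\tilde{\mathbf x}_B\mid\mathcal F)\le6\epsilon L. \tag{18}$$

For a given value of $\mathcal F$, let $Y_A$ be the conditional information gained by observing segment $t$ through $A$, averaged over the order within it. Let $Y_s$ be the corresponding gain in white noise at SNR $s$. Let $\mathcal M$ be the empirical distribution of the $L$ posterior marginals in $B$.

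By (18), Marton's inequality and Lemma 3(c), replacing the posterior of $\tilde{\mathbf x}_B$ by the product of its marginals changes $EY_A$ by at most $CL\epsilon^{1/4}$. The marginals in each block are a sample without replacement from $\mathcal M$. This is within $N^2/L$ of an IID sample in total variation, and a block carries at most $N\log q$ nats. Thus

$$EY_A\ge L\,E\varphi(\mathcal M)-L\operatorname{def}(A)-CL\epsilon^{1/4}-N^2\log q.$$

By subadditivity of output entropy, $Y_s\le Li_{\mathcal M}(s)$. Therefore

$$L\varphi(\mathcal M)\ge\min_{s\in\mathcal G}\{Y_s+L\Gamma(s)\}-L\epsilon.$$

Each $Y_s$ is the conditional expectation, given $\mathcal F$, of a difference of two information densities $\imath_c$. Hence $E|Y_s-EY_s|\le2\Omega$. We may thus interchange the expectation and the minimum at a cost of $2|\mathcal G|\Omega$. The resulting deterministic value of $s$ gives a candidate for $Z_t$, and (17) follows.

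At the first endpoint, $Z_0\le I^A+\kappa L\log q$. At the last, discard the revealed segments. The remaining observations form a profile, and exchangeability allows us to apply Lemma 3(b). This gives $Z_{T'}\ge(T'/T)M$, where

$$M=\min_{s\in\mathcal G}\{I(\tilde{\mathbf x};\sqrt s\,\tilde{\mathbf x}+\mathbf g)+n\Gamma(s)\}\le n\log q.$$

Summing (17) yields

$$I^A\ge M-n\big(\operatorname{def}(A)+C\epsilon^{1/4}+C\kappa/T\big)-TN^2\log q-2T|\mathcal G|\Omega. \tag{19}$$

*Step 3: Removing the fluctuation term.* We first show that

$$E\operatorname{var}(\imath_c\mid\tilde{\mathbf x})\le C_Nn, \tag{20}$$

where $C_N$ depends only on $N$ and $q$.

Deleting the observations of at most two blocks changes $\imath_c$ by a difference of two terms. Each is minus the logarithm of a conditional probability of the true contents of those blocks. The contents take at most $q^{2N}$ values, so such a term exceeds $u$ with probability at most $q^{2N}e^{-u}$. The change therefore has bounded second moment.

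Resampling the noise in one block, or composing $R$ with a transposition, affects at most two blocks. The information density with those blocks deleted stays the same. Hence each such operation changes $\imath_c$ by a variable with bounded second moment. The Efron–Stein inequality and the Poincaré inequality for permutations now give (20).

Fix $\eta>0$, and define a function of the signal by

$$U=\Big(\big\lfloor E[\imath_c\mid\tilde{\mathbf x}]/(\eta n)\big\rfloor\Big)_c .$$

Each coordinate is a nonnegative integer with mean at most $\log q/\eta$. Thus $H(U)$ is bounded independently of $n$, $A$ and the signal distribution.

Conditioning the signal on $U$ changes $\imath_c$ by

$$\log\Pr(U)-\log\Pr(U\mid\text{data},R),$$

whose mean absolute value is at most $2H(U)$. Let $\Omega_U$ be the value of $\Omega$ for the conditional signal distribution. By (20),

$$E\Omega_U\le2\sum_c\big(\eta n+\sqrt{C_Nn}+2H(U)\big).$$

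Apply (19) to each conditional distribution, and let $s_U$ attain the corresponding minimum $M$. Choose $\epsilon$ small, then $T$ large, then $\eta$ small, and finally $d$ large. Conditioning on a function of the signal cannot increase the information, so

$$I^A\ge I(\tilde{\mathbf x};\sqrt{s_U}\,\tilde{\mathbf x}+\mathbf g\mid U)+nE\Gamma(s_U)-n\operatorname{def}(A)-\varepsilon n.$$

By Lemma 3(d), with $U$ as side information, we may replace $\tilde{\mathbf x}$ by $\mathbf x$ on the right at a cost of $\varepsilon n$. Since $p_s\ge\Pr(U=u)\,p_s(\cdot\mid U=u)$,

$$I(\mathbf x;\sqrt{s_U}\,\mathbf x+\mathbf g\mid U)\ge nED_{\mathbf x}(s_U)-H(U).$$

Also $E[D_{\mathbf x}(s_U)+\Gamma(s_U)]\ge\mathcal J(\mathbf x)$. Average over $A$, and undo the initial truncation and the Bernoulli sampling. For large $d$ we obtain

$$I(\mathbf x;\mathbf y\mid\Phi)\ge n\mathcal J(\mathbf x)-5\varepsilon n.$$

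None of the parameter choices depended on $W$ or on the signal distribution. Renaming $\varepsilon$ completes the proof. □

*Proof of Theorem 2*: (a) Fixing $s$ in (4) gives $\limsup\mathcal J\le\mathcal I$. For the reverse inequality, define $s_k$ by $\Gamma(s_k)=k\epsilon$. By monotonicity, the infimum in (4) is at least

$$\min\Big\{k_0\epsilon,\ \min_{k\le k_0}\{D_{\mathbf x}(s_k)+k\epsilon\}-\epsilon\Big\}.$$

Take $k_0\epsilon>\mathcal I$, use stability, and let $\epsilon\to0$. This gives $\mathcal J\to\mathcal I$, and Theorem 1 applies.

The function $i$ is concave and nondecreasing, and the formula for $\Gamma$ is nonnegative on $(0,\lambda)$ with its only zero at $\lambda\delta$. The minimum may therefore be taken over $0<s<\lambda$ without changing the minimizers. After adding half the binary entropy of $\delta$, $\mathcal I$ is a minimum of affine functions of $\delta$ with distinct slopes. A concave function has at most countably many corners, which proves the uniqueness claim.

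(b), (c) When $s_*$ is unique, differentiation of the minimum gives

$$\partial_\delta\mathcal I=\tfrac12\log(1+\lambda v),\qquad\partial_\lambda\mathcal I=\frac\delta2\,\frac v{1+\lambda v}.$$

Let $I_n(m,\lambda)$ be the information in $m$ measurements at SNR $\lambda$. It is concave in $\lambda$. By submodularity and exchangeability it is also concave in $m$. Hence its increments in $m$, and its derivatives in $\lambda$ divided by $n$, converge to these two values.

Let $J$ be a uniform unused row, and let row $1$ be the constant row. Let $e_m(\tau)$ be the minimum mean square error for $z_J1_{J\ne1}$, given $J$, $\Phi$, the first $m$ measurements and an observation of $z_J$ at SNR $\tau$.

The event $J=1$ contributes $O(n^{-1}\log n)$ to the information increment, and $O(1/n)$ to the error at SNR $\lambda$. By (6) and exchangeability of the measurements,

$$\int_0^\lambda e_m(\tau)\,d\tau\to\log(1+\lambda v),\qquad e_m(\lambda)\to\frac v{1+\lambda v}. \tag{21}$$

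The second limit and Lemma 3(a) give $e_m(\tau)\ge v/(1+\tau v)-o(1)$, uniformly on $[0,\lambda]$. The first limit then forces convergence to $v/(1+\tau v)$ in $L^1$.

To make the convergence uniform, note that (6) gives $|e_m'|\le\max_{j\ne1}Ez_j^4$. We show that this is bounded. A row $w\ne w_1$ has sum zero and $\|w\|_4^4\le2/n$, so we may assume that $\mathbf x$ has sum zero as well.

Expand $E_Rz_j^4$ according to the pattern of equal indices. A pattern with $k$ distinct indices contributes a sum over distinct indices for $\mathbf x$, times the same sum for $w$, divided by $n(n-1)\cdots(n-k+1)$. By inclusion–exclusion these sums are $O(\|\mathbf x\|^4)$ and $O(1)$, and for $k=1$ the second is at most $2/n$. Thus $Ez_j^4=O(E\|\mathbf x\|^4/n^2)=O(1)$. It follows that $e_m(0)\to v$.

The same argument applies with $m-1$ in place of $m$. The normalized error in (b) equals

$$\frac mn\,e_{m-1}(\lambda)+\Big(1-\frac mn\Big)e_m(0)\ \to\ \frac{\delta v}{1+\lambda v}+(1-\delta)v=\frac v{1+s_*v}.$$

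Finally, $y'/\sigma=\sqrt\lambda\,z_J+g$. Its expected conditional variance tends to $1+\lambda v$. By (21), its conditional differential entropy tends to $\frac12\log(2\pi e(1+\lambda v))$. The divergence in (c) is

$$\tfrac12\log\big(2\pi(1+\lambda v)\big)+\frac{E\operatorname{var}(y'/\sigma\mid\mathcal F)}{2(1+\lambda v)}-h(y'/\sigma\mid\mathcal F),$$

which therefore tends to zero. □

## REFERENCES

[1] R. Haimi-Cohen and Y. M. Lai, "Compressive measurements generated by structurally random matrices: Asymptotic normality and quantization," arXiv:1311.4834, 2013.

[2] T. T. Do, L. Gan, N. H. Nguyen, and T. D. Tran, "Fast and efficient compressive sensing using structurally random matrices," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] J. Romberg, "Compressive sensing by random convolution," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[4] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

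[5] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] J. Barbier, N. Macris, A. Maillard, and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," in *Proc. IEEE ISIT*, 2018.

[8] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624.

[9] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," in *Proc. Allerton Conf.*, 2017.

[10] A. Abbara, A. Baker, F. Krzakala, and L. Zdeborová, "On the universality of noiseless linear estimation with respect to the measurement matrix," arXiv:1906.04735.

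[11] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality in regularized linear regression with nearly deterministic sensing matrices," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[12] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[13] G. Coluccia, A. Roumy, and E. Magli, "Operational rate-distortion performance of single-source and distributed compressed sensing," arXiv:1404.1237.

[14] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[16] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, vol. 174, 2019.

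[17] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. H. Lebesgue*, vol. 4, 2021.

[18] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[20] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, 2011.

[21] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006; M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *ibid.*, vol. 55, 2009.

[22] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

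[23] P. Diaconis and M. Shahshahani, "Generating a random permutation with random transpositions," *Z. Wahrsch. Verw. Gebiete*, vol. 57, 1981.

[24] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014, Sec. 5.7.

[25] J. Makhoul, "A fast cosine transform in one and two dimensions," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 28, 1980.
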